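# Finding an Equilibrium of the Roman Domination Game Is P-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Roman domination game of Chen, Tang, Zhang and Chen reaches a pure Nash equilibrium (NE) in $O(n)$ synchronous rounds, where $n$ is the number of players. We ask whether an NE can be computed in polylogarithmic parallel time. Firstly, we prove that finding any NE is P-complete, even on bipartite graphs whose degrees are bounded by an absolute constant. The same holds for multiplicative $\alpha$-approximate equilibria whenever $1\le\alpha<\alpha^*=2\lambda_1/\lambda_2$, where $\lambda_1,\lambda_2$ are the constants of the game. Secondly, on graphs of bounded degree, we compute in $O(\log^* n)$ rounds, and in NC, an $\alpha^*$-approximate equilibrium that is also a strong minimal Roman dominating function. Thus, unless P = NC, $\alpha^*$ is the exact threshold for fast parallel computation on bounded-degree graphs. Finally, for all fixed $k\ge2$ and $j\ge k-1$, we prove that finding a $k$-dominating set that induces maximum degree at most $j$ is P-complete on graphs of bounded degree. For $k=1$, a maximal independent set solves this problem in NC.

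## I. Introduction

The Roman domination problem goes back to the placement of legions under Constantine [1]. Each vertex of a graph receives zero, one or two legions, and an empty vertex must have a neighbor that holds two. Its graph-theoretic study was developed in [2].

In [3], Chen, Tang, Zhang and Chen let the vertices choose the placement by playing a *Roman domination game* (RDG). They prove that every Nash equilibrium (NE) is a strong minimal Roman dominating function (S-RDF), and that the converse fails. They also design a synchronous algorithm in which many players move at once. It is fast in their simulations, but its proven bound of $O(n)$ rounds is the same as for players who move one at a time. This raises a question: can any algorithm find an NE in polylogarithmic parallel time, if it may choose the equilibrium freely?

Related results point in both directions. In [4], [5], a maximal independent set is computed in NC. In [6], equilibria of graphical games are studied as distributed labeling problems. In [7], all local potential problems on bounded-degree graphs, which include the RDG on such graphs, are solved in polylogarithmically many communication rounds. That model places no limit on the computation of a player. On the negative side, the closest result is [8], where finding a locally optimal cut of an unweighted graph is proved P-complete, without a bound on the degree.

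Hardness proofs for local search usually make each gate of a circuit heavier than the gates that read it. The RDG has no heavy players: by taking two legions, any player can limit its cost to a constant. A long computation must therefore be carried by players of equal strength. We do this with an amplifier built from a probabilistically checkable proof (PCP).

Another problem closely related to the RDG was raised by Fink and Jacobson [9]. Settling their conjecture, Favaron [10] proved that every graph has a $k$-dominating set that induces maximum degree at most $k-1$. For $k=1$, these are the maximal independent sets. Our reduction passes through the case $k=2$.

The main contributions are as follows.

- We prove that finding an $\alpha$-approximate NE is P-complete for $1\le\alpha<\alpha^*=2\lambda_1/\lambda_2$, on bipartite graphs of bounded degree. The degree bound is a large absolute constant, which we do not optimize. Unless P = NC, the round bound of [7] therefore cannot be achieved by deterministic players with polylogarithmic running time.
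- We show that the range of $\alpha$ is best possible for bounded degree, unless P = NC. On such graphs, an $\alpha^*$-approximate NE that is also an S-RDF can be computed in $O(\log^* n)$ rounds, and in NC.
- We prove that finding Favaron's set is P-complete for every fixed $k\ge2$. This remains true on bounded-degree graphs when the induced degree $k-1$ is relaxed to any larger constant.

Section II gives the definitions. Section III proves the hardness results, using a lemma proved in the appendix. Section IV presents the algorithm, and Section V concludes the paper.

## II. Modelling the Equilibrium Problem

### A. Preliminaries

Graphs are finite and simple unless stated otherwise. The closed neighborhood of a vertex $v$ is $\bar N(v)$, and $\bar N(A)=\bigcup_{v\in A}\bar N(v)$. A set $A$ *dominates* $X$ if $X\subseteq\bar N(A)$. Write $[d]=\{1,\dots,d\}$.

**Definition 1 (Roman dominating function [2], [3]).** A function $f:V\to\{0,1,2\}$ is an RDF if every vertex of value 0 has a neighbor of value 2. It is an S-RDF if neither of the following operations produces an RDF of smaller weight $\sum_v f(v)$:

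- lowering one value by 1;
- giving one vertex the value 2 and giving its neighbors of value 1 the value 0.

**Definition 2 ($(j,k)$-set).** A vertex set $D$ is a *$(j,k)$-set* if every vertex in $D$ has at most $j$ neighbors in $D$, and every other vertex has at least $k$ neighbors in $D$.

A *circuit* is a list of $N$ gates, each a Boolean constant or the NOR of two earlier gates. Computing the value of the last gate is P-complete [11]. The class NC consists of the problems solvable in polylogarithmic time with polynomially many processors.

**Definition 3 (P-complete search problem).** We call a search problem on graphs *P-complete* if it is solvable in polynomial time and admits the following reduction. An NC algorithm maps each circuit to an instance and a vertex, such that the state of that vertex in *every* solution gives the value of the last gate.

Such a problem has no NC algorithm unless P = NC.

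### B. Roman Domination Game

Each vertex $v$ of $G=(V,E)$ chooses $c_v\in\{0,1,2\}$, and is called *white*, *gray* or *black*, respectively. A vertex $w$ is *free* if $\bar N(w)$ contains no black vertex. It is *private* to $v$ if $v$ is the only black vertex in $\bar N(w)$. The *cost* of $v$ in a profile $C$, which is the negative of its utility in [3], is

$$
\operatorname{cost}_v(C)=\lambda_1c_v^2+\lambda_2\sum_{w\in\bar N(v),\ w\text{ free}}(2-c_w),
$$

where $0<\frac23\lambda_2<\lambda_1<\frac34\lambda_2$. In particular, a black vertex always pays $4\lambda_1$.

**Definition 4 (Approximate Nash equilibrium).** For $\alpha\ge1$, a profile $C$ is an *$\alpha$-NE* if $\operatorname{cost}_v(C)\le\alpha\operatorname{cost}_v(c'_v,C_{-v})$ for every $v$ and every $c'_v$.

An NE is a 1-NE, and one can be found in polynomial time [3]. Put

$$
\alpha^*=\frac{2\lambda_1}{\lambda_2}\in\left(\frac43,\frac32\right).
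$$

## III. Theoretical Analysis

In this section, $(4,2)$-sets are first recovered from approximate equilibria. Then $(j,2)$-sets are shown to evaluate circuits.

### A. Approximate Nash Equilibrium

**Lemma 1.** *In an $\alpha$-NE with $\alpha<\alpha^*$, (i) every black vertex has at least two private vertices, and (ii) every closed neighborhood contains at most four free vertices.*

*Proof.* A black vertex with at most one private vertex would pay at most $2\lambda_2$ after turning white. Since $2\alpha\lambda_2<4\lambda_1$, this proves (i). A vertex whose closed neighborhood contains five free vertices pays at least $5\lambda_2$. It would pay $4\lambda_1$ after turning black, and $4\alpha\lambda_1<\frac92\lambda_2$. This proves (ii). ∎

Given a graph $H$, construct $G(H)$ as follows. Subdivide every edge once. Join each original vertex to a new vertex, called its *hub*, and attach six leaves to each hub. This graph is bipartite and has maximum degree at most $\max\{\Delta(H)+1,7\}$.

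**Lemma 2.** *In an $\alpha$-NE of $G(H)$ with $\alpha<\alpha^*$, the non-black vertices of $V(H)$ form a $(4,2)$-set $D$ of $H$.*

*Proof.* Suppose that a hub is not black. By Lemma 1(i), a black leaf needs its hub as a private vertex, so at most one of the six leaves is black. The others are free, contradicting Lemma 1(ii). Hence all hubs are black.

A black subdivision vertex would now have no private vertex other than itself, so no subdivision vertex is black. The private vertices of a black $v\in V(H)$ are therefore the subdivision vertices of its edges to $D$. There are at least two of these. For $v\in D$, the subdivision vertices of its edges to $D$ are free, so there are at most four of these. ∎

### B. Signals and Rigid Systems

Fix $j\ge1$ and put $r=j+1$. Given a $(j,2)$-set, call its members *active*.

**Observation 1.** *A vertex with at most one active neighbor is active. A vertex with at least $r$ active neighbors is inactive.*

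We build a graph piece by piece. Some vertices of each piece are designated as *signals*. Only signals receive edges from later pieces, and each receives at most one such edge, which *uses* it. A signal has *value* 1 if it is active in every $(j,2)$-set of the final graph, however the construction is continued. It has value 0 if it is always inactive.

**Lemma 3.** *Consider a formula of depth $\tau$ made of binary NOR gates, variables and the constant 1. Given $(2r)^\tau$ unused signals for each variable, a signal for the value of the formula can be built from $O((2r)^\tau)$ new vertices of degree at most $2r+1$.*

*Proof.* A vertex with no earlier neighbor is a signal of value 1. For a NOR gate, recursively build $r$ separate signals for each of its two arguments, and join a new vertex to all of them. If an argument is 1, this vertex has $r$ active neighbors. Otherwise it has at most one. Apply Observation 1. ∎

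Thus logarithmic depth costs a polynomial factor in the number of signals. To recover this loss, we will multiply the signals for a suitable encoding of the computation.

A *system of arity $q$* is a list of *tests* on Boolean variables. Each test is a $q$-tuple of variables, with repetitions allowed, together with a predicate. An *occurrence* is a test together with one of its $q$ positions.

**Definition 5 (Rigid system).** A system is *$\eta$-rigid with solution $x^*$* if the following hold.

1. Every variable has the same number $d\geq 1$ of occurrences.
2. The assignment $x^*$ passes all tests.
3. If $x$ differs from $x^*$ exactly on a set $J$, then the tests passed by $x$ contain at most $\eta d|J|$ occurrences of variables in $J$.

Repeating every test equally often preserves this property.

**Lemma 4.** *For every integer $a\ge1$, there are arbitrarily large constants $q$ with the following property. Given a circuit with $N$ gates, $N$ sufficiently large, let $y^*$ be its vector of gate values. One can construct in NC:*

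1. *a system of arity $q$ that is $q^{-a}$-rigid with some solution $x^*$;*
2. *for each variable $i$, a polynomial over $\mathbb F_2$ of degree at most 4 whose value at $y^*$ is $x_i^*$;*
3. *for each gate $g$, a variable $i$ with $x_i^*=y_g^*$.*

The proof is given in the appendix. The construction does not compute $y^*$ or $x^*$.

### C. Amplification

Two standard tools are needed. First, for each $\sigma>0$ there is an integer $g\ge1/\sigma$ such that, for every perfect square $p$, one can construct in NC a $g$-regular multigraph on $p$ vertices satisfying

$$
\left|e(S,T)-\frac{g|S||T|}{p}\right|\le\sigma g\sqrt{|S||T|}\quad\text{for all }S,T. \tag{1}
$$

Here the graph is viewed as having $gp$ arcs, and $e(S,T)$ counts the arcs from $S$ to $T$. A fixed power of the Margulis–Gabber–Galil graph suffices [12].

Second, say that a family of sets *isolates* $Z$ if some member meets $Z$ in exactly one element. For $2\le t\le g/2$, some family of $O(t\log(g/t))$ subsets of $[g]$ isolates every nonempty set of size at most $t$ [13].

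**Lemma 5.** *Fix $\theta>0$, an integer $R\ge1$, and $\varepsilon>0$ below a suitable absolute constant. For all large $d$, the following can be constructed in NC.*

1. *A graph on $[d]$ of bounded degree, with loops allowed, such that for any sets $Z,Z'$ of size at least $\theta d$, some element of $Z$ has $R$ distinct neighbors in $Z'$.*
2. *A family of at most $\varepsilon d$ subsets of $[d]$ that isolates every nonempty set of size at most $\varepsilon^4d$. Its members have bounded size, and each element lies in a bounded number of them.*

*Proof.* (1) Take $\sigma=\theta/(5R)$ and a square $p$ with $d\le p\le2d$. Use the subgraph induced by $d$ vertices. By (1), any two sets larger than $\sigma p$ are joined by an edge. Split $Z'$ into $R$ parts, each larger than $\sigma p$. At most $R\sigma p<|Z|$ vertices lack a neighbor in one of these parts, which proves the claim.

(2) Take $\sigma=\varepsilon^2$ and a square $p$ with $d\le gp\le2d$. Identify $[d]$ with a set of arcs. A *star* consists of the $g$ arcs leaving one vertex, or of the $g$ arcs entering it. In each star, take an isolating family for $t=\lfloor2\sigma g\rfloor$, and restrict its members to $[d]$. The total number of sets is $O(\varepsilon^2\log(1/\varepsilon))d\le\varepsilon d$.

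Suppose that a nonempty $Z$ is not isolated. Then every star that meets $Z$ contains more than $2\sigma g$ of its arcs. Let $S$ and $T$ be the sets of tails and heads of $Z$, and let $m=\sqrt{|S||T|}$. Then

$$
2\sigma gm<|Z|\le gm^2/p+\sigma gm.
$$

Hence $m>\sigma p$, and $|Z|>2\sigma^2gp>\varepsilon^4d$. ∎

Apply Lemma 4 with $a=5r$, and put

$$
\varepsilon=r^{-3}(2q)^{-r},\qquad \theta=\frac{\varepsilon^4}{2q},\qquad R=rq.
$$

Choose $q$ so large that Lemma 5 applies and $q^{-5r}\le\varepsilon^4/2$. By repeating tests, assume that the number $d_0$ of occurrences of each variable is even and large. A *bundle* consists of $d_0/2$ unused signals of value $[x_i^*=b]$ for each variable $i$ and each $b\in\{0,1\}$. The brackets denote the truth value.

**Lemma 6 (Amplifier).** *One can construct in NC a piece that uses signals from one bundle and produces two bundles. Its degrees are bounded by a constant depending only on $j$.*

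*Proof.* Replace each test by $rq$ copies, and dedicate $r$ copies to each of its positions. From now on, these copies are the tests. Every variable has $d=rqd_0$ occurrences. On the occurrences of each variable, place the graph and the family of Lemma 5. The piece has three kinds of vertices.

*Views.* For each test, create one vertex for every satisfying assignment to its variables. The views of a test form a clique. If two occurrences of a variable $i$ are adjacent, join every view of the first test to every view of the second that gives $i$ the opposite value. This is a sparse version of the conflict graph of [14].

*Guards.* A *pattern* is a list of $j$ pairs (position, bit), so there are $(2q)^j$ patterns. Create $r$ guards for each choice of a variable $i$, a bit $b$, a member $S$ of the family for $i$, and a pattern. Join each of these guards to all views that

- belong to a test with an occurrence in $S$,
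- give $i$ the value $b$, and
- match the pattern.

Also join each of these guards to its own $r$ input signals of value $[x_i^*=b]$. For each $(i,b)$, this uses at most $\varepsilon d(2q)^jr^2=d_0/2$ signals.

*Outputs.* For each of the $d_0$ original occurrences of $i$ and each bit $b$, create one output vertex. In the $r$ copies dedicated to this occurrence, join it to all views that give $i$ the value $1-b$. Each view is adjacent to exactly one output.

All degrees are bounded. Fix a $(j,2)$-set of the final graph. Call a view *right* or *wrong at $i$* according to whether it agrees with $x_i^*$. Let $Z_i$ be the set of occurrences of $i$ whose test has an active view that is wrong at $i$. Define $Z'_i$ in the same way, with "right" in place of "wrong". Let $J=\{i:Z_i\ne\emptyset\}$.

**Claim 1.** *If $i\in J$, then $|Z_i|>\varepsilon^4d$.*

Otherwise some member $S$ of the family meets $Z_i$ in exactly one occurrence. Let $A$ be an active view of its test that is wrong at $i$. Since the views of this test form a clique, at most $j$ others are active. Some pattern therefore matches $A$ and none of these others.

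Consider the $r$ guards for $i$, the bit $1-x_i^*$, the set $S$ and this pattern. Their input signals have value 0, and $A$ is their only active neighbor. By Observation 1, they are all active. Then $A$ has $r$ active neighbors, a contradiction.

**Claim 2.** *If $i\in J$, then $|Z'_i|<\theta d$.*

Otherwise, by Claim 1 and Lemma 5, an occurrence in $Z_i$ has $rq$ distinct neighbors in $Z'_i$. These lie in at least $r$ tests. An active view that is wrong at $i$ is then adjacent to $r$ active views that are right at $i$, a contradiction.

**Claim 3.** *$J=\emptyset$.*

Suppose not, and obtain $x$ from $x^*$ by flipping the variables in $J$. Consider a test that has an active view and has no occurrence in $\bigcup_{i\in J}Z'_i$. That view is wrong at all its variables in $J$ and right at all others. So it agrees with $x$, and $x$ passes the test.

By Claim 2, fewer than $\theta d|J|$ tests have an occurrence in $\bigcup_{i\in J}Z'_i$. Rigidity now gives

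$$
\sum_{i\in J}|Z_i|\le\frac{\varepsilon^4}{2}d|J|+q\theta d|J|=\varepsilon^4d|J|,
$$

contradicting Claim 1.

Thus every view that disagrees with $x^*$ is inactive. Consider a view that agrees with $x^*$. Its neighboring views all disagree with $x^*$, so they are inactive. Each of its guards has $r$ active input signals, so it is inactive too. Only one output neighbor remains, and hence the view is active.

Finally, consider an output for $(i,b)$. If $x_i^*\ne b$, it has $r$ active neighbors. If $x_i^*=b$, its only possible active neighbor lies in a later piece. It is therefore a signal of value $[x_i^*=b]$. There are $d_0$ outputs for each $(i,b)$, and they form two bundles. ∎

### D. P-Completeness

**Theorem 1.** *For all fixed $k\ge2$ and $j\ge k-1$, there is a constant $\Delta$ such that finding a $(j,k)$-set is P-complete on graphs of maximum degree at most $\Delta$.*

*Proof.* Polynomial time follows from a potential argument in the manner of [10]. Start with $D=\emptyset$. Repeatedly add a vertex with fewer than $k$ neighbors in $D$, or remove a vertex with at least $k$. Each step increases the integer $(2k-1)|D|-2|E(D)|$, where $E(D)$ is the set of edges inside $D$. After $O(n)$ steps, $D$ is a $(k-1,k)$-set.

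For hardness, first let $k=2$. Take a circuit with $N$ gates, padded so that $N$ is large. For $1\le t\le N$, replace all gates after the $t$-th by the constant 0. Let $y^{(t)}$ be the gate values of the resulting circuit, and let $x^{(t)}$ be the solution of its system from Lemma 4.

The vector $y^{(1)}$ is known. For $t>1$, each bit of $y^{(t)}$ is a constant, a bit of $y^{(t-1)}$, or the NOR of two such bits. A polynomial of degree 4 over $\mathbb F_2$ is a parity of $O(N^4)$ short conjunctions. Hence each $[x_i^{(t)}=b]$ has a NOR formula of depth $O(\log N)$ in $y^{(t-1)}$, constructible in NC.

By Lemma 3, there is a single bound $M=N^{O(1)}$ such that $M$ signals for each bit of $y^{(t-1)}$ suffice to build one bundle for $x^{(t)}$. For $t=1$, no input is needed. A chain of $M$ amplifiers turns this bundle into $M+1$ bundles. By Lemma 4(3), these contain at least $M$ signals for each bit of $y^{(t)}$.

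Connecting the $N$ stages gives a graph of polynomial size and bounded degree, with a signal for the last gate. The wiring of a stage depends only on the description of the circuit. All stages can therefore be constructed in parallel.

For $k>2$, attach $k-2$ leaves to every vertex of a hard instance for $(j-k+2,2)$-sets. All these leaves belong to every $(j,k)$-set. Deleting them leaves a $(j-k+2,2)$-set of the original graph. ∎

Theorem 1 covers all the nontrivial cases. For $k=1$, a maximal independent set is a solution, so the problem is in NC [4], [5]. For $j<k-1$, the complete graph on $k$ vertices has no solution.

**Theorem 2.** *There is an absolute constant $\Delta_0$ such that, for all admissible $\lambda_1,\lambda_2$ and all $1\le\alpha<\alpha^*$, finding an $\alpha$-NE of the RDG is P-complete on bipartite graphs of maximum degree at most $\Delta_0$. In particular, this holds for an exact NE.*

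*Proof.* An NE can be found in polynomial time [3], and it is an $\alpha$-NE. Hardness follows from Theorem 1 with $(j,k)=(4,2)$ and Lemma 2. ∎

**Corollary 1.** *Let $1\le\alpha<\alpha^*$. Unless P = NC, no deterministic distributed algorithm finds an $\alpha$-NE on all these graphs using polylogarithmically many rounds and polylogarithmic time per player per round.*

*Proof.* Simulating each player on its own processor would give an NC algorithm. ∎

## IV. Algorithm Design and Analysis

In this section, the factor $\alpha^*$ is attained on graphs of any fixed maximum degree $\Delta$. Bollobás and Cockayne [15] showed that a graph without isolated vertices has a dominating set in which every member has a private neighbor outside the set. We compute such a set by pruning three times.

Assume that the players know $n$ and $\Delta$ and have distinct $O(\log n)$-bit identifiers. A coloring with $O(1)$ colors, in which vertices at distance at most two receive different colors, can be computed in $O(\log^* n)$ rounds and in NC [16].

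Suppose that $A$ dominates $X$. The procedure $\operatorname{Prune}(A,X)$ handles the colors one at a time. Each $v\in A$ of the current color leaves $A$ unless some $w\in X$ satisfies $\bar N(w)\cap A=\{v\}$. Call such a $w$ a *witness* for $v$. Vertices of equal color have disjoint closed neighborhoods, so $X$ stays dominated. At the end, every remaining vertex has a witness.

**Algorithm 1: Pruning-based Synchronous Algorithm (PSA)**

1. Make all isolated vertices gray, and remove them from $V$.
2. Compute the coloring and, color by color, a maximal independent set $I$.
3. $B_1\leftarrow\operatorname{Prune}(V\setminus I,\ I)$.
4. $B_2\leftarrow\operatorname{Prune}(I,\ V\setminus\bar N(B_1))$.
5. $B_3\leftarrow\operatorname{Prune}(B_1,\ V\setminus\bar N(B_2))$.
6. Make $B_2\cup B_3$ black and the rest of $V$ white.

**Lemma 7.** *The black vertices dominate $V$, and each has a white private vertex.*

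*Proof.* The set $V\setminus I$ dominates $I$ because no vertex is isolated, and $I$ dominates $V$. After step 4, $B_1\cup B_2$ dominates $V$. So all three calls are valid, and $B_2\cup B_3$ dominates $V$.

Let $v\in B_2$. Its witness lies outside $\bar N(B_1)$, so it is private to $v$. It differs from $v$, because $v\in I\subseteq\bar N(B_1)$. Hence it is white.

Let $v\in B_3$. Its witness in step 5 is private to $v$, and is white unless it equals $v$. If it equals $v$, then $v$ has no neighbor in $B_2$. In that case, take its witness $w\in I$ from step 3. This vertex is adjacent to $v$, so $w\notin B_2$. It has no neighbor in $B_2\subseteq I$, and $v$ is its only neighbor in $B_1$. Thus $w$ is white and private to $v$. ∎

**Theorem 3.** *On graphs of any fixed maximum degree, PSA runs in $O(\log^* n)$ rounds and can be implemented in NC. Its output is both an $\alpha^*$-NE and an S-RDF.*

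*Proof.* After the coloring, each player performs a constant number of local steps. This gives the running times.

An isolated vertex pays $\lambda_1+\lambda_2$, which is less than both $2\lambda_2$ and $4\lambda_1$. No other vertex is free, so every white vertex pays 0. If a black vertex deviates, its white private vertex becomes free. It then pays at least $2\lambda_2=4\lambda_1/\alpha^*$. Hence the profile is an $\alpha^*$-NE.

By Lemma 7, the profile is an RDF, and lowering any positive value destroys this property. No vertex has a gray neighbor, so the second operation in Definition 1 cannot reduce the weight. ∎

## V. Conclusion

We have shown that finding an NE of the Roman domination game is P-complete. On bounded-degree graphs, the hardness persists for every approximation factor below $2\lambda_1/\lambda_2$, while that factor is attained in $O(\log^* n)$ rounds. The difference between NEs and S-RDFs observed in [3] is thus also a difference in parallel complexity, unless P = NC. It remains open how small the degree bound in Theorem 2 can be, and whether the hardness holds on planar graphs.

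## Appendix: Proof of Lemma 4

Lemma 4 is proved through four lemmas. The construction uses low-degree extensions [17], curves and composition [18], degree reduction operators [19], and the idea of encoding a short string by a multilinear form of constant degree [20]. Rigidity strengthens the smooth and strong soundness studied in [21]: on average, almost all tests that read a wrong bit must fail. To obtain it, each query will be accompanied by further queries that check one another.

Letters introduced here are local to the appendix. Throughout, $N$ is large, and the distance between two functions is the fraction of points where they differ. A nonzero polynomial of degree $b$ over a finite field $\mathbb F$ vanishes on at most a $b/|\mathbb F|$ fraction of points. A nonzero Boolean function of degree at most $b$ is nonzero on at least a $2^{-b}$ fraction. We also use two published results.

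- **Line test** ([18], as stated in [20, Theorem 2.12]). There are absolute constants $\delta_0,C_0>0$ with the following property. Let $|\mathbb F|>C_0b^3$ and $f:\mathbb F^m\to\mathbb F$. Assign a univariate polynomial of degree at most $b$ to every parametrized line. Suppose that it disagrees with $f$, at a random nonzero parameter of a random line, with probability at most $\delta<\delta_0$. Then $f$ is within distance $4\delta$ of a polynomial of total degree at most $b$.
- **Cube test** [22], [23]. Fix $b$ and $\delta>0$. Suppose that a Boolean function $f$ has distance at least $\delta$ from all polynomials of degree at most $b$. Then, for uniform $z,v_1,\dots,v_{b+1}$, the sum $\sum_{I\subseteq[b+1]}f(z+\sum_{i\in I}v_i)$ is nonzero with probability at least a positive constant depending only on $b$ and $\delta$.

### A. A Polynomial Determined by the Circuit

Put $h=\lceil\log_2N\rceil$, $m_0=\lceil\log N/\log h\rceil$ and $m=3m_0=o(h)$. Let $\mathbb F$ have characteristic 2, with $h^7\le|\mathbb F|<2h^7$. Then $|\mathbb F|^{m+1}=N^{O(1)}$.

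Fix $S\subseteq\mathbb F$ of size $h$. Name the gates by points of $S^{m_0}$, and treat unused points as constant gates of value 0. Each gate $g$ has an equation

$$
y_g+\kappa_g+\kappa'_g(1+y_{g'})(1+y_{g''})=0.
$$

For a NOR gate, $g',g''$ are its inputs and $(\kappa_g,\kappa'_g)=(0,1)$. For a constant gate, $\kappa_g$ is its value, $\kappa'_g=0$ and $g'=g''=g$. By induction, $y^*$ is the only solution over $\mathbb F$.

Let $E_0,E_1,E_2$ be the polynomials on $\mathbb F^m$ of individual degree less than $h$ that take the values $1,\kappa_g,\kappa'_g$ at each triple $(g,g',g'')$ and vanish elsewhere on $S^m$.

Let $L_i$ be interpolation on $S$ in the $i$-th variable. It is reduction modulo the vanishing polynomial of $S$, so it does not increase total degree. A value of $L_if$ is a linear combination of $h$ values of $f$. Moreover, $L_m\cdots L_1f=0$ exactly when $f$ vanishes on $S^m$.

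Fix distinct $\tau_0,\dots,\tau_{m+1}\in\mathbb F$, with Lagrange basis $\Lambda_0,\dots,\Lambda_{m+1}$. Write points of $\mathbb F^m$ as $\mathbf p=(p,p',p'')$, with blocks in $\mathbb F^{m_0}$. For a polynomial $P$ on $\mathbb F^{m+1}$, set $R_i(\mathbf p)=P(\tau_i,\mathbf p)$ and $Y(p)=P(\tau_{m+1},p,0,0)$. Consider the identities

$$
\begin{aligned}
&L_iY=Y\quad(1\le i\le m_0),\\
&R_0(\mathbf p)=E_0(\mathbf p)Y(p)+E_1(\mathbf p)+E_2(\mathbf p)(1+Y(p'))(1+Y(p'')),\\
&R_i=L_iR_{i-1}\quad(1\le i\le m),\qquad R_m=0,\\
&P(u,\mathbf p)=\textstyle\sum_{i=0}^m\Lambda_i(u)R_i(\mathbf p)+\Lambda_{m+1}(u)Y(p).
\end{aligned}\tag{2}
$$

Checking all of them at one point $\omega=(u,\mathbf p)$ requires $O(mh)\le h^2$ values of $P$.

**Lemma 8.** *The identities (2) have a unique polynomial solution $P^*$, and its degree is at most $h^2$. Any other polynomial of degree at most $h^2$ satisfies them at only an $o(1)$ fraction of points $\omega$.*

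*Proof.* The second and third lines force $Y=y^*$ on $S^{m_0}$. The first line then determines $Y$, and the others determine all $R_i$ and $P$. Conversely, these choices satisfy (2), and their degree is at most $2mh+m+1\le h^2$. For any other $P$ of degree at most $h^2$, some identity has a nonzero difference of degree at most $3h^2=o(|\mathbb F|)$. ∎

### B. Pages

For each $\omega$, let $\gamma_\omega:\mathbb F\to\mathbb F^{m+1}$ be a curve of degree less than $h^2$ that visits, at fixed parameters, the points needed to check (2) at $\omega$. A *page* is a triple $\phi=(\omega,v_1,v_2)$ of points of $\mathbb F^{m+1}$. It defines the map

$$
\phi(t)=\gamma_\omega(t_0)+t_1v_1+t_2v_2,\qquad t\in\mathbb F^3.
$$

A *text* for $\phi$ is a polynomial $w$ on $\mathbb F^3$ such that

- its total degree is at most $h^4$, and its degree in $t_1$ is at most $h^2$;
- the identities (2) hold at $\omega$ when each required value $P(\gamma_\omega(t_0))$ is replaced by $w(t_0,0,0)$.

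The polynomial $P^*\circ\phi$ is a text, called the *true text*.

A *site* is a point $t$ with $t_2\ne0$. Distinct polynomials of degree at most $h^4$ agree on an $o(1)$ fraction of sites. A random *pair through* $p\in\mathbb F^{m+1}$ is a pair $(\phi,t)$ obtained by choosing the site $t$ and the points $\omega,v_1$ uniformly, and solving $\phi(t)=p$ for $v_2$. If $p$ is uniform, then $\phi$ and $t$ are uniform and independent.

**Lemma 9.** *Choose $p$ uniformly, and choose $s\ge2$ independent pairs $(\phi_i,t^{(i)})$ through $p$.*

1. *If a set $\mathcal B$ of pages has density $\nu\le1/4$, then all $\phi_i$ lie in $\mathcal B$ with probability at most $(2^{1-s}+16/|\mathbb F|)\nu$.*
2. *Suppose that some pages are assigned a text $w_\phi$, and that fewer than $3/4$ of all pages receive their true text. Then the probability that $w_{\phi_1}(t^{(1)})$ and $w_{\phi_2}(t^{(2)})$ are both defined and equal is at most $1-\epsilon_1$, for an absolute constant $\epsilon_1>0$.*

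*Proof.* (1) Let $f(p)=\Pr[\phi_1\in\mathcal B\mid p]$ and $\psi=f-\nu$. For two sites $t,t'$, the points $\phi(t),\phi(t')$ of a random page are independent and uniform unless $t_1/t_2=t'_1/t'_2$. This exception has probability $1/|\mathbb F|$. Since $\psi$ has mean zero,

$$
\mathbb E_\phi\big(\mathbb E_t\,\psi(\phi(t))\big)^2\le\mathbb E\psi^2/|\mathbb F|.
$$

The Cauchy–Schwarz inequality gives

$$
\mathbb E\psi^2=\mathbb E\big[1_{\mathcal B}(\phi)\psi(\phi(t))\big]\le\sqrt{\nu\,\mathbb E\psi^2/|\mathbb F|}.
$$

Thus $\mathbb E\psi^2\le\nu/|\mathbb F|$, and $\Pr[f>1/2]\le16\nu/|\mathbb F|$. The claim follows from $\mathbb Ef^s\le2^{1-s}\nu+\Pr[f>1/2]$.

(2) Take $\epsilon_1<\min\{\delta_0/2,1/72\}$, and suppose that the probability exceeds $1-\epsilon_1$. Let $f(p)$ be the most likely field value of $w_\phi(t)$ for a pair through $p$. Then $w_\phi(t)$ is defined and equals $f(\phi(t))$ with probability at least $1-\epsilon_1$.

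Fixing a random $(\phi,t_0,t_2)$ and varying $t_1$ gives a uniform parametrized line. Along it, a text has degree at most $h^2$. Assign to each line the polynomial of that degree which best fits $f$ at nonzero parameters. The line test then has error at most $2\epsilon_1$. So $f$ is within distance $8\epsilon_1$ of a polynomial $P$ of degree at most $h^2$.

Consequently $w_\phi(t)=P(\phi(t))$ except with probability $9\epsilon_1$. Hence $w_\phi=P\circ\phi$ for at least a $1-18\epsilon_1>3/4$ fraction of pages. Then $P$ satisfies (2) at more than $3/4$ of the points $\omega$, and Lemma 8 gives $P=P^*$. This contradicts the hypothesis. ∎

### C. Binary Tables

Fix a page. Encode a text $w$ by the bits

$$
\hat w_{t,\beta}=\operatorname{Tr}(\beta w(t)),\qquad t\in\mathbb F^3,\ \beta\in\mathbb F,
$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The encodings of texts are exactly the solutions of $h^{O(1)}$ equations of degree at most two over $\mathbb F_2$. Indeed, additivity in $\beta$ says that the bits encode a function $w$, whose values are linear in the bits. The degree restrictions are then linear, and the checks (2) are quadratic.

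Let $l=\lceil\sqrt h\rceil$. For a large absolute constant $c$, index the bits by $[l]^c$, adding bits that further equations force to be zero. Index the equations by $[l]^{2c}$, adding trivial ones. Since every bit equals its square, the equations can be written as

$$
\sum_{I\in[l]^{2c}}A_{JI}(\hat w\otimes\hat w)_I=B_J,\qquad J\in[l]^{2c}. \tag{3}
$$

For a tuple $z$ of vectors in $\mathbb F_2^l$, write $z^I=\prod_i z_i[I_i]$. Define

$$
W(z)=\sum_{I\in[l]^c}\hat w_Iz^I,\qquad
U(\chi,M)=\sum_{J,I,I'\in[l]^{2c}}A_{JI}(\hat w\otimes\hat w)_{I'}\,\chi^J\prod_{i=1}^{2c}M_i[I_i,I'_i].
$$

Here $z$ consists of $c$ vectors, $\chi$ of $2c$ vectors, and $M$ of $2c$ binary $l\times l$ matrices. The *table* of $w$ is

$$
T_w(z,\chi,M)=W(z)+U(\chi,M).
$$

It has degree at most $b=4c$, and its domain $\Omega$ is a binary space of dimension $O(\log N)$. Each bit $\hat w_I$ is an entry of the table, obtained by taking unit vectors for $z$ and zeros for $\chi,M$.

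For a polynomial $T$ of degree at most $b$, any value can be *decoded* by

$$
T(z)=\sum_{\emptyset\ne I\subseteq[b+1]}T\Big(z+\sum_{i\in I}v_i\Big),\qquad z\in\Omega. \tag{4}
$$

With uniform $v_i\in\Omega$, every query on the right is uniform.

**Lemma 10.** *There is a nonadaptive randomized check with $O(1)$ queries, each uniform on $\Omega$, that accepts every table of the page. For every $\mu>0$ there is $\rho>0$, independent of $N$ and of the page, such that a function at distance more than $\mu$ from all tables is rejected with probability at least $\rho$.*

*Proof.* Let $T$ have degree at most $b$, and set $W(z)=T(z,0,0)$ and $U(\chi,M)=T(0,\chi,M)$. Then $T$ is a table if and only if the following identities hold:

- $T=W+U$;
- $W$ and $U$ are additive in each vector or matrix argument;
- $U(\chi,(u_iz_i^{\mathsf T})_{i\le2c})=\big(\sum_{J,I}A_{JI}\chi^Ju^I\big)\,W(z_1,\dots,z_c)\,W(z_{c+1},\dots,z_{2c})$;
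- $U(\chi,\mathrm{Id},\dots,\mathrm{Id})=\sum_JB_J\chi^J$.

Tables satisfy them by substitution. Conversely, additivity gives $W$ a coefficient vector $\hat w$. The third identity determines $U$, since rank-one matrices span all matrices. The fourth then says that $\hat w$ solves (3).

There are $O(1)$ identities, each with $O(1)$ evaluations of $T$ and degree at most $3b$. The check runs the cube test, and tests each identity at a random point, obtaining all values by (4).

Choose a constant $\mu'\le\mu$ whose product with the number of queries is at most $2^{-3b-1}$. If the function has distance at least $\mu'$ from all polynomials of degree at most $b$, the cube test rejects with constant probability. Otherwise it is within distance $\mu'$ of such a polynomial $T$, which is not a table. Some identity fails for $T$ with probability at least $2^{-3b}$. All queries agree with $T$ except with probability $2^{-3b-1}$. So the check rejects with probability at least $2^{-3b-1}$. ∎

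### D. The Tests

There is one Boolean variable for each page $\phi$ and each point of $\Omega$. An assignment $x$ thus gives each page a function $x_\phi:\Omega\to\mathbb F_2$. The solution $x^*$ gives each page the table of its true text.

Put $e=2a+2$ and $\mu=2^{-be-1}$, and take $\rho$ from Lemma 10. Let $k$ be a large constant, $K=2^k$ and $s=k^2$. Implicit constants in the error and arity bounds below may depend on $a$, but not on $k$ or $N$. The tests are defined in four steps. Each procedure rejects if any of its parts rejects.

1. A *probe* of $x_\phi$ at $z$ chooses a uniform polynomial map $\Gamma:\mathbb F_2^k\to\Omega$ of degree at most $e$ with $\Gamma(0)=z$. It reads all $K$ values of $x_\phi\circ\Gamma$, rejects unless this function has degree at most $be$, and returns $x_\phi(z)$.
2. An *opening* of $(\phi,t)$ for $\beta_1,\dots,\beta_s\in\mathbb F$ runs the check of Lemma 10 independently $s$ times. It then decodes and returns the $s$ bits indexed by $(t,\beta_i)$, using (4). Every query is made through a fresh probe.
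3. A *comparison* chooses uniform $p,\beta_1,\dots,\beta_s$ and $s$ independent pairs through $p$. It opens all these pairs and rejects unless they return the same string.
4. A *test* consists of $s$ independent comparisons.

The system has one test for each of the equally likely outcomes of these choices. For fixed $k$, there are polynomially many in $N$. The arity is $q=\Theta(s^3K)$, and $x^*$ passes all tests.

Every opened page is uniform. Conditional on the pages, the sites and the $\beta_i$, every probe has a uniform center $z$, so its map $\Gamma$ is uniform among all maps of degree at most $e$. Thus each position of a random test reads a uniform variable. In particular, all variables have equally many occurrences.

Call a page *noisy* if $x_\phi$ has distance more than $\mu$ from all its tables. Otherwise $x_\phi$ is within distance $\mu$ of the table of a unique text $w_\phi$, since $2\mu<2^{-b}$. An opening is *faithful* if its page is not noisy and it returns the bits $\operatorname{Tr}(\beta_iw_\phi(t))$.

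**Lemma 11.** *There are $\xi=O(K^{-e/2})$ and $\zeta=O(sK^{-e/2})$ with the following properties.*

1. *Let a page be non-noisy, and let $\mathcal E\subseteq\Omega$ be the set where $x_\phi$ differs from $T_{w_\phi}$. For every $u\in\mathbb F_2^k$, a probe with uniform center accepts and has $\Gamma(u)\in\mathcal E$ with probability at most $\xi|\mathcal E|/|\Omega|$.*
2. *For any $\phi,t,\beta_1,\dots,\beta_s$, the opening accepts without being faithful with probability at most $\zeta$.*

*Proof.* (1) Any $e+1$ values of $\Gamma$ at distinct points are independent and uniform. Indeed, a product of $e$ affine functions separates any one of these points from the others.

If the probe accepts and $\Gamma(u)\in\mathcal E$, then $1_{\mathcal E}\circ\Gamma$ is nonzero and has degree at most $be$. It therefore has at least $2^{-be}K=2\mu K$ ones. Conditional on $\Gamma(u)$, its other values are $e$-wise independent, each with mean at most $\mu$. The $e$-th central moment of their sum is $O(K^{e/2})$. Since $e$ is even, Markov's inequality shows that this sum reaches $2\mu K-1$ with probability $O(K^{-e/2})$.

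(2) A noisy page is accepted with probability at most $(1-\rho)^s=O(K^{-e/2})$. On any other page, an accepted unfaithful opening contains an accepted probe centered in $\mathcal E$. There are $O(s)$ probes, so the bound follows from (1). ∎

*Proof of Lemma 4.* Let $x$ have distance $\delta$ from $x^*$. Fix a position of the test. Let $\mathcal W$ be the event that the test passes and that $x$ differs from $x^*$ at the variable in this position. For rigidity, it suffices to prove $\Pr[\mathcal W]\le q^{-a}\delta$.

Call a page *clean* if it is not noisy and $w_\phi$ is its true text. Let $\nu$ be the density of the other pages. Each of them has distance more than $\mu$ from its true table, so $\nu\le\delta/\mu$.

*Case 1: $\nu\le1/4$.* Consider the comparison that contains the fixed position, and number its openings so that this position lies in the first. By Lemma 11(1), the probability that $\mathcal W$ occurs and $\phi_1$ is clean is at most $\xi\delta$. If the comparison accepts and $\phi_1$ is not clean, one of the following occurs.

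- Some opening accepts without being faithful. By Lemma 11(2), this contributes at most $s\zeta\nu$.
- None of the $s$ pages is clean. By Lemma 9(1), this contributes at most $(2^{1-s}+o(1))\nu$.
- All openings are faithful and some page is clean. Then $w_{\phi_1}$ is a text other than the true one, and $\operatorname{Tr}(\beta_iw_{\phi_1}(t^{(1)}))=\operatorname{Tr}(\beta_iP^*(p))$ for all $i$. Given $\phi_1$, the two field values $w_{\phi_1}(t^{(1)})$ and $P^*(p)$ coincide with probability $o(1)$. If they differ, all $s$ traces agree with probability $2^{-s}$. This contributes at most $(2^{-s}+o(1))\nu$.

Together, these give

$$
\Pr[\mathcal W]\le\big(O(s^2K^{-e/2})+o(1)\big)\delta, \tag{5}
$$

where $o(1)$ tends to zero as $N\to\infty$, uniformly in $x$.

*Case 2: $\nu>1/4$.* Consider the first two openings of a comparison. By Lemmas 9(2) and 11(2), the comparison accepts with probability at most

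$$
1-\epsilon_1+2\zeta+2^{-s}\le1-\epsilon_1/2
$$

for large $k$. The test therefore passes with probability at most $(1-\epsilon_1/2)^s$. Since $\delta>\mu/4$ and $s=k^2$, inequality (5) holds again.

Now $e/2=a+1$ and $q=\Theta(s^3K)$. For every sufficiently large constant $k$, and then all sufficiently large $N$, the coefficient in (5) is at most $q^{-a}$. This proves rigidity.

For assertion (2), follow the definition of $x^*$. The values of $Y$ are linear in $y^*$. The values of all $R_i$, and hence of $P^*$, are quadratic in $y^*$. The trace is linear over $\mathbb F_2$, so the bits $\hat w$ are quadratic in $y^*$. Each table entry is at most quadratic in $\hat w$, and thus has degree at most 4 in $y^*$.

For assertion (3), choose a pair $(\phi,t)$ through $(\tau_{m+1},g,0,0)$ and an element $\beta$ of trace 1. The entry $\hat w_{t,\beta}$ of the true table equals $y_g^*$.

Finally, the query locations, the predicates and the coefficients of these polynomials are given by the explicit formulas above. They require only sums and products of polynomially many elements of a field of polylogarithmic size, nested to constant depth. They can all be computed in NC. ∎
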